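# The Cost of Merging in Fair Active Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy pairwise comparisons are needed to merge sorted group-wise rankings into one ranking with small $(\ell_p,\ell_q)$ error. Gorantla and Ahmadian (2024) identify this step as the main gap in their analysis of group-aware fair ranking. They expect their bound to be optimal, by analogy with the $n\log\gamma$ cost of merging $\gamma$ lists without noise.

For $\gamma$ equally weighted groups of size $m$, normalized tolerance $\eta$ and a small constant failure probability, we show that the cost under Plackett-Luce feedback is
$$\Theta\Big(\frac{\gamma\min\{m,1/\eta\}}{\eta^{2}}\big(\log\gamma+\min\{p,\log m\}\big)\Big),$$
uniformly in $p,q\in[1,\infty]$. For fixed $p$, the analogy therefore holds until the lists reach length $1/\eta$, after which the cost stops growing. For arbitrary group sizes and weights, we determine the cost up to one logarithmic factor. For overlapping groups and the maximum error, we show that it is governed by a Greene–Kleitman number of the induced partial order. Our lower bounds place no restriction on the algorithm.

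## 1 Introduction

Rankings are often assembled from parts. Candidates are first ordered within their own groups, and the resulting lists are then interleaved. Every decision between members of different groups is made in the second step.

Gorantla and Ahmadian (2024) introduced a fair objective for active ranking, which takes an $\ell_p$ norm of the item errors in each group and a weighted $\ell_q$ norm across groups. Their group-aware algorithm sorts each group and then merges. For equal groups, their bound for the merge is
$$O\big(n\eta^{-2}\log\gamma\,\log(n/\delta)\big), \tag{1}$$
where $\eta$ is the error that all items can be allowed at once. Their group-aware lower bound covers only algorithms that never compare across groups, so it does not apply to merging. They observe that the noiseless argument does not readily carry over to stochastic feedback.

We isolate this step by giving the algorithm the true order within each group for free. Our contributions are the following.

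1. For equal groups, we determine the cost of merging up to an absolute constant (Theorem 1). The factor $\log\gamma$ in (1) is necessary. For fixed $p$ and $\delta$, the factor $\log n$ is not. The factor $n$ should be $\min\{n,\gamma/\eta\}$, so merging can take far fewer comparisons than there are items.
2. For all sizes, weights, $p$ and $q$, we give an optimization problem whose value is the cost of merging up to a factor $O(\log(n/\delta))$ (Theorem 2).
3. Sorted groups that overlap can generate any partial order. For the maximum error and $\delta\le1/n$, we determine the cost for every partial order up to an absolute constant (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results with proof sketches, and Appendix A gives the full proofs.

## 2 Related Works

**PAC ranking.** Saha and Gopalan (2019) rank $n$ Plackett-Luce items to maximum error $\epsilon$ with $O(n\epsilon^{-2}\log(n/\delta))$ comparisons, and give a matching lower bound for symmetric algorithms. We use their idea of comparing all items with one pivot. Their hard instances, like those of Gorantla and Ahmadian, have high, middle and low scores. We stack many such instances along the lists.

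**Merging and partial information.** Feige et al. (1994) show that merging two lists exactly takes $\Theta(n\log(n/\delta))$ comparisons when each answer is flipped with a fixed probability. Kahn and Kim (1995) study noiseless sorting given a partial order, where the cost is of the order of the logarithm of the number of linear extensions. Both problems demand the exact order, and the cost does not saturate in either.

**Learning monotone sequences.** Karp and Kleinberg (2007) and Gretta and Price (2023) study noisy binary search among sorted coins. Meister and Nietert (2021) use it to learn a distribution function on $m$ points to uniform error $\eta$ from $\tilde O(\eta^{-3}\log m)$ threshold queries. Okoroafor et al. (2023) prove the tight rate $\Theta(\eta^{-3}\log m)$. These are the closest precedents for our exponent $3$, and the case $p=\infty$ of our upper bound in Theorem 1 essentially follows from these methods. Gaillard et al. (2023) treat $L^p$ approximation from noiseless evaluations.

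Merging differs from estimation in two ways. One misplaced item can hurt every list, which is the source of the factor $\log\gamma$. A merger also need not learn any score, so lower bounds for estimation do not transfer.

## 3 Preliminaries

**Notation.** There are $n$ items in $\gamma\ge2$ disjoint groups $G_h$, with sizes $n_h$ and weights $w_h>0$. All implicit constants are absolute, and $c_0$ is a sufficiently small positive absolute constant. A sequence $(x_i)$ is *$\kappa$-sorted* if $x_j\le x_i+\kappa$ whenever $i<j$. It is *sorted* if this holds with $\kappa=0$.

**Feedback oracle.** Item $i$ has an unknown score $\theta_i>0$, normalized as in Saha and Gopalan (2019) so that $\max_i\theta_i=1$. It wins each comparison with $j$ independently with probability $\theta_i/(\theta_i+\theta_j)$.

**Ranking performance.** The error of item $i$ in a ranking is
$$d_i=\max\{\theta_i-\theta_j:\ j\text{ is ranked at or before }i\}.$$
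Put $E_h=(n_h^{-1}\sum_{i\in G_h}d_i^p)^{1/p}$ and $v_h=w_h^{1/q}n_h^{1/p}$, with the usual meaning for infinite exponents. The objective of Gorantla and Ahmadian is
$$\mathrm{err}=\Big(\sum_h w_h\Big(\sum_{i\in G_h}d_i^p\Big)^{q/p}\Big)^{1/q}=\big\|(v_hE_h)_h\big\|_q .$$

**Definition (merger).** An *$(\epsilon,\delta)$-merger* receives each group as a list and may adaptively compare any pairs of items. For every score vector under which all lists are sorted, it halts almost surely and, with probability at least $1-\delta$, outputs a ranking with $\mathrm{err}<\epsilon$. Its *sample complexity* is its worst-case expected number of comparisons.

The output need not preserve the lists. We address two questions:

1. *Does the $n\log\gamma$ lower bound survive noise and approximation?*
2. *How does the cost depend on the sizes and weights of the groups?*

## 4 Theoretical Results

We begin with groups of equal size and weight.

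**Theorem 1 (equal groups).** *Suppose all groups have size $m$ and the same weight. Let $\eta=\epsilon/\|v\|_q$ and $B=\min\{m,1/\eta\}$, and assume $\eta,\delta\le c_0$. For all $p,q\in[1,\infty]$, every $(\epsilon,\delta)$-merger has sample complexity*
$$\Omega\Big(\frac{\gamma B}{\eta^2}\big(\ln\gamma+\min\{p,\ln(m/\delta)\}\big)\Big).$$
*Algorithm 1 is an $(\epsilon,\delta)$-merger with sample complexity*
$$O\Big(\frac{\gamma B}{\eta^2}\big(\ln(\gamma/\delta)+\min\{p,\ln m\}\big)\Big),$$
*and it remains correct if the lists are only $(\eta/3000)$-sorted.*

The bounds match whenever $\ln(1/\delta)=O(p+\ln\gamma)$. This includes constant $\delta$, and every $\delta\le c_0$ when $p=\infty$. For constant $\delta$ the rates are as follows.

| | $m\le1/\eta$ | $m>1/\eta$ |
|---|---|---|
| fixed $p<\infty$ | $n\eta^{-2}\log\gamma$ | $\gamma\eta^{-3}\log\gamma$ |
| $p\ge\ln m$ | $n\eta^{-2}\log n$ | $\gamma\eta^{-3}\log n$ |

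**Remark.** Take two equal groups of weight $1$, and fix $p<\infty$, $\epsilon$ and $\delta$. Then (1) has order $n^{1+2/p}\log n$, while the optimum is $\Theta(n^{3/p})$, which is sublinear for $p>3$. Since Algorithm 1 accepts approximately sorted lists, it can be run after an approximate group-wise sorting step.

*Proof Sketch.* Half the lists have known scores on $\Theta(B)$ levels. At each level, each remaining list drops from just above the level to just below it at a random position. Underestimating this position hurts only that list, while overestimating it hurts half of the known items on the level. Overestimates must therefore be very rare, which costs $\ln\gamma+\min\{p,\ln(B/\delta)\}$ per drop, in units of $\eta^{-2}$. Locating a drop costs $\min\{p,\ln(m/B)\}$.

For the upper bound, we compute estimates that are monotone along each list. An item then has only one relevant rival in each list, so a union bound over $\gamma$ items suffices. ∎

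> **Algorithm 1.** Set $\kappa=\eta/750$ and $\nu=\lceil\min\{p,\ln m\}+\log_2(2\gamma/\delta)\rceil$.
> 1. Select a pivot among the first items of the lists (Section A.1).
> 2. Compute keys for each list by Lemma 5, with accuracy $\kappa$ and $L=2\nu$.
> 3. Output all items in order of decreasing key.

Next we allow arbitrary sizes and weights. Number the groups so that $v_1\ge\dots\ge v_\gamma$. For $h\ge2$ let
$$\tilde n_h=\min\Big\{n_h,\ \max_{g<h}n_g\Big\},\qquad f_h(x)=\frac{\min\{\tilde n_h,1/x\}}{x^2},$$
and define
$$\Psi=\min\Big\{\sum_{h\ge2}f_h(\eta_h):\ \eta_h>0,\ \big\|(v_h\eta_h)_{h\ge2}\big\|_q\le\epsilon\Big\}.$$

**Theorem 2 (arbitrary groups).** *Let $\epsilon\le c_0v_\gamma$ and $\delta\le c_0$. For all $p,q\in[1,\infty]$, the optimal sample complexity of an $(\epsilon,\delta)$-merger is $\Omega(\Psi)$ and $O(\Psi\ln(n/\delta))$.*

For example, take two groups of weight $1$ and let the minority have size $m$. Then
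$$\Psi=\min\{m,\ m^{1/p}/\epsilon\}\cdot m^{2/p}/\epsilon^2 .$$
The size of the majority affects the cost at most logarithmically.

*Proof Sketch.* Two groups need to be compared only at the coarser of their two tolerances. At each accuracy, the longest list involved is only searched and never estimated. For the lower bound, each group in a suitable subfamily borrows a private set of known items from another group. This embeds many independent two-list problems, and a merger must solve a constant fraction of them, measured by cost. ∎

Finally, let the groups overlap. The lists then generate a partial order $P$, with the promise that $x\succeq y$ implies $\theta_x\ge\theta_y$. Let $\alpha_j$ be the largest size of a union of $j$ antichains of $P$, and put $\Gamma_k=\max_{1\le j\le k}(\alpha_j-j)$.

**Theorem 3 (overlapping groups).** *Let $\epsilon,\delta\le c_0$ and $k=\lceil1/\epsilon\rceil$. Given any partial order $P$, the optimal sample complexity of achieving $\max_id_i<\epsilon$ with probability $1-\delta$ is*
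$$\Omega\big(\Gamma_k\epsilon^{-2}\ln(1/\delta)\big)\quad\text{and}\quad O\big(\Gamma_k\epsilon^{-2}\ln(n/\delta)\big).$$
*These bounds match for $\delta\le1/n$.*

*Proof Sketch.* There is room for $\Theta(k)$ antichains at separate score levels, and all but one member of each must be tested. Conversely, a chain $C$ can be learned at a cost proportional to $\min\{|C|,k\}$. The Greene–Kleitman theorem makes these two counts agree. ∎

**Addressing the remaining gap.** Both bounds in Theorem 2 are attained. By Theorem 1, two equal groups cost $\Theta(\Psi)$ when $p=1$ and $\delta$ is constant, and $\Theta(\Psi\ln(n/\delta))$ when $p=\infty$. We do not determine the exact logarithmic factor for every profile of sizes and weights. The upper bounds in Theorems 2 and 3 assume exactly sorted inputs.

## 5 Conclusion

For equal groups and fixed $p$ and $\delta$, noisy merging costs the noiseless $n\log\gamma$ times $\eta^{-2}$, as long as the lists have length at most $1/\eta$. Longer lists add no cost. Two questions remain open. The first is the exact dependence on $\delta$ in Theorem 1 when $\ln(1/\delta)$ is much larger than $p+\ln\gamma$. The second is an analogue of Theorem 3 for finite $p$.

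## A Missing Proofs from Section 4

### A.1 Additional notation and tools

**The pivot.** Suppose the items lie in $r$ lists, each $\frac18$-sorted. Then the first item of some list has score at least $7/8$. Scan the first items while keeping a champion. Estimate each challenger's probability of beating the champion to within $0.05$, and replace the champion if the estimate is at least $0.6$.

With $O(r\ln(r/\delta))$ comparisons, all estimates are accurate with probability at least $1-\delta/2$. In that case the champion's score never decreases, and it ends at a value $\theta_\star\ge\frac{0.35}{0.65}\cdot\frac78>\frac14$. All our upper bounds condition on this event.

Comparing $i$ with the pivot tosses a coin of mean $\mu_i=\theta_i/(\theta_i+\theta_\star)$. For the pivot itself we use a fair coin. Differentiating in $\theta_i$ gives
$$0.16\,(\theta_i-\theta_j)\le\mu_i-\mu_j\le4(\theta_i-\theta_j)\qquad\text{for }\theta_i\ge\theta_j. \tag{2}$$

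**Change of measure.** Our hard instances have scores in $[\frac12,1]$. Dividing by the largest score preserves the feedback and can only increase errors, so a merger is correct on these instances too.

Let $\theta,\theta'\in[\frac12,1]^n$ both be consistent with the input, and suppose $|\theta_i-\theta_i'|+|\theta_j-\theta_j'|\le2\Delta$ for all $i\ne j$. The log-odds of any comparison then differ by at most $4\Delta$. Two Bernoulli laws whose log-odds differ by $t$ have divergence at most $t^2/8$. The chain rule, as in Kaufmann et al. (2016, Lemma 1), shows that the laws of the transcript and output satisfy
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le2\Delta^2\,\mathbb E_\theta[\text{number of comparisons involving a changed item}]. \tag{3}$$
We write $\mathrm{kl}$ for binary divergence. It is jointly convex, and $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$.

**Searching.** The next lemma is a variant of the multiplicative-weights search of Karp and Kleinberg (2007). We include a proof because our lists may be only approximately sorted.

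**Lemma 4.** *Suppose $M$ coins have $\kappa$-sorted means, where $\kappa\le1$. Given a threshold $\tau$ and $\rho\in(0,1)$, we can use $O(\kappa^{-2}\ln((M+2)/\rho))$ tosses to find $c\in\{0,\dots,M\}$ such that, with probability at least $1-\rho$,*
$$\mu_i\ge\tau-2\kappa\ \text{ for all } i\le c,\qquad \mu_i\le\tau+2\kappa\ \text{ for all } i>c.$$

*Proof.* Let $c_-$ be the largest index such that coins $1,\dots,c_-$ all have mean above $\tau+\kappa$. Let $c_+$ be the smallest index such that coins $c_++1,\dots,M$ all have mean below $\tau-\kappa$. Then $c_-\le c_+$. Since the means are $\kappa$-sorted, every $c\in[c_-,c_+]$ is a valid answer.

A *test* tosses a coin $O(\kappa^{-2})$ times and reports high or low by comparing its average with $\tau$. The test is *wrong* if the mean is more than $\kappa$ from $\tau$ and the report is on the other side. We make this happen with probability at most $1/100$.

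Give each of $0,\dots,M$ weight $1$. In each of $T$ rounds, take a weighted median $c$ and perform both of the following steps.

- If $c<M$ and coin $c+1$ tests high, halve the weights of $0,\dots,c$.
- If $c>0$ and coin $c$ tests low, halve the weights of $c,\dots,M$.

Output a median of the $T$ values of $c$.

Let $F$ be the number of rounds with a wrong test. Let $\Phi$ be the total weight of the indices below $c_-$, divided by the weight of $c_-$. Initially $\Phi\le M$. It increases only in a round with a wrong test, and then it at most doubles. A round with $c<c_-$ starts with $\Phi\ge1$, and if its tests are not wrong it multiplies $\Phi$ by at most $3/4$.

So if $N_-\ge1$ rounds have $c<c_-$, then $1\le M2^F(3/4)^{N_--1-F}$. This gives $N_-\le1+4\ln M+4F$.

Let $T$ be a large multiple of $\ln((M+2)/\rho)$. By Azuma's inequality, $F\le T/10$ with probability at least $1-\rho$, and then $N_-<T/2$. Symmetrically, fewer than $T/2$ rounds have $c>c_+$. The output therefore lies in $[c_-,c_+]$. ∎

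### A.2 Sample Complexity Bounds for Equal Groups

#### A.2.1 Upper bound

**Lemma 5.** *Suppose $m$ coins have $\kappa$-sorted means, where $\kappa\le\frac12$, and let $L\ge1$. With $O(\min\{m,1/\kappa\}L/\kappa^2)$ tosses we can compute keys $\ell_1\ge\dots\ge\ell_m$, taking at most $2/\kappa$ distinct values, such that for all $x\ge1$,*
$$\max_i\Pr[\ell_i-\mu_i>5x\kappa]\le(2x)^{-L},\qquad\frac1m\sum_i\Pr[\mu_i-\ell_i>5x\kappa]\le(2x)^{-L}.$$

*Proof.* **Short lists, $m\le1/\kappa$.** Toss each coin $N=\lceil L/\kappa^2\rceil$ times. Let $\bar Y_{a,b}$ be the average outcome of coins $a,\dots,b$. We use the isotonic estimate $\ell_i=\min_{a\le i}\max_{b\ge i}\bar Y_{a,b}$ (Barlow et al., 1972), which is nonincreasing in $i$. It satisfies
$$\ell_i\le\mu_i+\kappa+\max_{b\ge i}(\bar Y_{i,b}-\mathbb E\bar Y_{i,b}).$$

Let $S_k$ be the sum of the centered sample means of coins $i,\dots,i+k-1$. By Hoeffding's lemma, $\exp(4NtS_k-2Nt^2k)$ is a supermartingale. Ville's inequality then shows that the maximum above exceeds $t$ with probability at most $e^{-2Nt^2}$. For $t=4x\kappa$ this is at most $(2x)^{-L}$. The lower deviation follows in the same way from $\ell_i\ge\min_{a\le i}\bar Y_{a,i}$.

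**Long lists, $m>1/\kappa$.** Choose an integer $H$ with $u:=2^{-H}\in(\kappa/2,\kappa]$. The dyadic subintervals of $[0,1]$ of length $2^ru$ form height $r$ of a binary tree, for $0\le r\le H$. The whole list starts at the root. Put $\rho_r=2^{-rL-2}$ and $z_r=\lceil mu\rho_r\rceil$.

A node at height $r\ge1$ applies Lemma 4 to the coins in positions $z_r,2z_r,\dots$ of its sublist. It uses its midpoint $\tau$ as the threshold and $\rho_r$ as the failure probability. Given the answer $c$, it sends its first $cz_r$ coins to its upper child and the others to its lower child. The key of a coin is the left endpoint of the leaf it reaches. The keys are nonincreasing and take at most $2^H\le2/\kappa$ values.

Suppose a search succeeds. Then every coin sent up has mean at least $\tau-3\kappa$. Every coin sent down has mean at most $\tau+3\kappa$, apart from at most $z_r-1$ *exceptional* coins just after the split. Height $r$ has at most $2^{H-r}mu\rho_r\le m\rho_r$ exceptional coins in total.

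Fix $x\ge1$ and let $r=\lceil\log_2x\rceil$, so that $3\kappa+2^ru\le5x\kappa$. If $r\ge H$, both events in the lemma are empty. Otherwise let $I$ be the interval at height $r$ that coin $i$ visits.

- If $\ell_i-\mu_i>5x\kappa$, the left endpoint of $I$ exceeds $\mu_i+3\kappa$. This endpoint is the midpoint of a higher node that sent $i$ up, so that node's search failed.
- If $\mu_i-\ell_i>5x\kappa$, the right endpoint of $I$ is below $\mu_i-3\kappa$. It is the midpoint of a higher node that sent $i$ down, so that search failed or $i$ was exceptional there.

A coin visits one node at each height. Both quantities in the lemma are therefore at most $2\sum_{r'>r}\rho_{r'}\le2^{-(r+1)L}\le(2x)^{-L}$.

The $2^{H-r}$ searches at height $r$ involve at most $m/z_r\le2^H/\rho_r$ coins altogether. By concavity of the logarithm, they cost
$$O\Big(\kappa^{-2}2^{H-r}\ln\frac{2^r/\rho_r+2}{\rho_r}\Big)=O(\kappa^{-2}2^{H-r}rL).$$
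The sum over $r$ is $O(L/\kappa^3)$. ∎

*Proof of the upper bound in Theorem 1.* By (2), the means along each list are $\kappa$-sorted. Lemma 5 gives the stated sample complexity, which also covers the cost of the pivot.

For correctness, let $D_i$ be the error of item $i$ measured with $\mu$ in place of $\theta$. Fix $x\ge1$. In each list $g$, let $j_g$ be the first item with mean below $\mu_i-10x\kappa$, if there is one. These items do not depend on the keys.

If $D_i>10x\kappa$, monotonicity of the keys gives $\ell_{j_g}\ge\ell_i$ for some $g$. Then either $\ell_{j_g}-\mu_{j_g}>5x\kappa$ or $\mu_i-\ell_i>5x\kappa$. Hence every group satisfies
$$\frac1m\sum_{i\in G_h}\Pr[D_i>10x\kappa]\le(\gamma+1)(2x)^{-2\nu}\le x^{-2\nu}.$$
Integrating gives $\mathbb E\big[\frac1m\sum_{i\in G_h}(D_i/10\kappa)^\nu\big]\le2$. By Markov's inequality,
$$\Big(\frac1m\sum_{i\in G_h}D_i^\nu\Big)^{1/\nu}<40\kappa$$
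except with probability $2\cdot4^{-\nu}\le\delta/(2\gamma)$.

Either $\nu\ge p$ or $\nu\ge\ln m$. In both cases, the $p$-mean of $m$ nonnegative numbers is at most three times their $\nu$-mean. By (2) and a union bound, with probability at least $1-\delta$ we have $E_h<3\cdot6.25\cdot40\kappa=\eta$ for all $h$. This implies $\mathrm{err}<\epsilon$. ∎

#### A.2.2 Lower bound

The following lemma is also used for unequal groups.

**Lemma 6.** *Let $\eta\le10^{-5}$ and $\delta\le1/50$. Take $s\ge2$ lists of length at least $m$. Call $\lceil s/2\rceil$ of them reference lists and the other $s_1=\lfloor s/2\rfloor$ test lists. There is a distribution on sorted scores in $[\frac12,1]$ for these lists, deterministic on the reference lists, with the following property.*

*Give any remaining items admissible scores in $[\frac12,1]$, independently of these. Suppose a merger achieves $\frac1s\sum_hE_h<\eta$ on the $s$ lists with overall probability at least $1-\delta$. Then the number $N$ of its comparisons that involve a test item satisfies*
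$$\mathbb E N=\Omega\Big(\frac{s\min\{m,1/\eta\}}{\eta^2}\big(\ln s+\min\{p,\ln(m/\delta)\}\big)\Big).$$

For equal groups, $\mathrm{err}\ge\|v\|_q\cdot\frac1\gamma\sum_hE_h$. So Lemma 6 with $s=\gamma$ proves the lower bound in Theorem 1.

*Proof.* **Class of instances.** Set
$$\Delta=10^4\eta,\qquad K=\min\{m,\lfloor1/(4\Delta)\rfloor\},\qquad t_k=1-(2k-1)\Delta\quad(1\le k\le K).$$
Let $\beta=100^{-p}$. For $p=\infty$, read $\beta=0$ and $x^{1/p}=\mathbf 1[x>0]$.

Fix a positive integer $b\le m/K$. Cut an initial segment of each list into $Kb$ equal *cells*, as large as possible. The cells cover at least half the list, and the leftover items get score $\frac12$. Divide the cells into $K$ consecutive *blocks* of $b$ cells. The $k$th blocks of all lists form *level* $k$.

Reference cells at level $k$ get score $t_k$. For each test list $h$ and level $k$, draw $J_{hk}$ independently and uniformly from $\{0,\dots,b\}$. The first $J_{hk}$ cells of this block get score $t_k+\Delta$, and the others get $t_k-\Delta$. All lists are sorted.

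**Describing the event.** Order the cells by their first appearance in the output. The error of a cell in this order is at most the error of each of its items. So the $p$-mean $E_h'$ of the cell errors in list $h$ is at most $2E_h$.

Let the *marker* of level $k$ be its median reference cell in this order, so that at least half of the level's reference cells come at or after it. Let $\hat J_{hk}$ be the largest index of a cell of test block $(h,k)$ that precedes the marker, or $0$ if there is none. This is a function of the output alone.

The block *overshoots* if $\hat J_{hk}>J_{hk}$. A level is *dirty* if one of its blocks overshoots. Let $z$ be the fraction of dirty levels, and let $\mathcal G$ be the event $\frac1s\sum_hE_h<\eta$. This event has two consequences.

*Few levels are dirty.* Suppose $z>0$. For a reference list $h$, let $x_h\le z$ be the fraction of its cells that lie in a dirty level and have error at least $\Delta$. In a dirty level, every reference cell from the marker onward has such an error, so the average of the $x_h$ is at least $z/2$. Also,
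$$E_h'\ge\Delta x_h^{1/p}\ge\Delta z^{1/p}x_h/z.$$
On $\mathcal G$, the average of $E_h'$ over reference lists is below $4\eta$. Thus $z^{1/p}<8\cdot10^{-4}$, and so $z\le\beta$.

*Few drops are badly underestimated.* A test block has at least $(J_{hk}-\hat J_{hk})_+$ cells with error at least $\Delta$. By concavity,
$$E_h'\ge\frac\Delta K\sum_k\big((J_{hk}-\hat J_{hk})_+/b\big)^{1/p}.$$
On $\mathcal G$, the average of $E_h'$ over test lists is below $6\eta$. So at most a $0.06$ fraction of the test blocks have $J_{hk}-\hat J_{hk}>\beta b$.

Call a test block *accurate* if $\mathcal G$ holds, its level is not dirty, and $0\le J_{hk}-\hat J_{hk}\le\beta b$. Since $\beta\le0.01$,
$$\mathbb E[\text{number of accurate blocks}]\ge0.98\cdot0.93\,s_1K\ge0.9\,s_1K. \tag{4}$$

**The cost of avoiding overshoots.** Take $b=1$. We count single misplacements, in the spirit of Kalyanakrishnan et al. (2012). Let $A_{hk}$ be the event that

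- $\hat J_{hk}=1$,
- no other block of level $k$ overshoots, and
- at most $\beta K$ of the other levels are dirty.

This event is determined by the output and the variables $J$ other than $J_{hk}$.

An accurate block with $J_{hk}=1$ satisfies $A_{hk}$. By (4), the average of $\Pr[A_{hk}\mid J_{hk}=1]$ over test blocks is at least $2(0.5-0.1)=0.8$.

A block that satisfies $A_{hk}$ and has $J_{hk}=0$ is the only overshooting block in its level. There are at most $\beta K$ such blocks on $\mathcal G$. By the third condition, there are never more than $\beta K+1$. Their expected number is thus at most $\beta K+\delta$, so the average of $\Pr[A_{hk}\mid J_{hk}=0]$ is at most
$$\pi_0:=2(\beta+\delta/K)/s_1\le0.06 .$$

Let $N_{hk}$ count the comparisons involving block $(h,k)$. Apply (3) conditionally on all other scores and use data processing. This gives
$$\mathrm{kl}\big(\Pr[A_{hk}\mid J_{hk}=1],\ \Pr[A_{hk}\mid J_{hk}=0]\big)\le2\Delta^2\,\mathbb E[N_{hk}\mid J_{hk}=1]\le4\Delta^2\,\mathbb EN_{hk}.$$
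Summing over blocks, with $\sum N_{hk}\le2N$ and convexity of $\mathrm{kl}$, we obtain
$$8\Delta^2\,\mathbb EN\ge s_1K\Big(0.8\ln\frac1{\pi_0}-\ln2\Big)\ge\frac{s_1K}2\ln\frac1{\pi_0}=\Omega\Big(sK\big(\ln s+\min\{p,\ln(K/\delta)\}\big)\Big). \tag{5}$$

**The cost of locating drops.** Take $b=\lfloor m/K\rfloor$ and suppose $b\ge100$. Let $\mathbb P$ be the joint law of $J$ and the output. Let $\mathbb Q$ be their law when $J$ is drawn in the same way, but the merger is run with every cell of level $k$ at score $t_k$. By (3), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\Delta^2\,\mathbb E_{\mathbb P}N$.

Let $Y$ count the test blocks with $0\le J_{hk}-\hat J_{hk}\le\beta b$. Under $\mathbb Q$, given the output, these events are independent and each has probability at most $\pi_1:=\beta+1/b\le0.02$. Hence $\mathbb E_{\mathbb Q}[\pi_1^{-Y}]\le2^{s_1K}$.

Apply the inequality $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}W-\ln\mathbb E_{\mathbb Q}e^W$ to $W=Y\ln(1/\pi_1)$. With (4), it gives
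$$2\Delta^2\,\mathbb EN\ge s_1K\Big(0.9\ln\frac1{\pi_1}-\ln2\Big)=\Omega\big(sK\min\{p,\ln(m/K)\}\big). \tag{6}$$
If $b<100$, the last expression in (6) is already dominated by (5).

Choose whichever of the two distributions gives the larger bound. The lemma follows because $K=\Theta(\min\{m,1/\eta\})$ and
$$\min\{p,\ln(K/\delta)\}+\min\{p,\ln(m/K)\}\ge\min\{p,\ln(m/\delta)\}.\qquad∎$$

### A.3 Sample Complexity Bounds for Arbitrary Groups

#### A.3.1 Upper bound

**Lemma 7.** *Suppose we have a pivot, disjoint sorted lists $C_1,\dots,C_r$, and $a\in(0,1]$. With*
$$O\Big(a^{-2}\ln(n/\delta)\sum_{t\ge2}\min\{|C_t|,1/a\}\Big)$$
*comparisons, we can record ordered pairs of items from different lists so that the following holds with probability at least $1-\delta$. Every recorded pair $(i,j)$ has $\theta_i>\theta_j$, and every pair from different lists with $\theta_i-\theta_j>a$ is recorded.*

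*Proof.* Let $\kappa=a/200$. Apply Lemma 5 to $C_2,\dots,C_r$ with $L=\lceil\log_2(4n/\delta)\rceil$. With probability at least $1-\delta/2$, every key is within $5\kappa$ of its mean. Among these lists, record $(i,j)$ when $\ell_i-\ell_j>10\kappa$.

For each distinct key $\ell$, apply Lemma 4 to $C_1$ at the thresholds $\ell+8\kappa$ and $\ell-8\kappa$, each with failure probability $\delta/(4n)$. For each item $i$ with key $\ell$, record $(x,i)$ for every $x\in C_1$ up to the first cut, and $(i,x)$ for every $x\in C_1$ after the second cut.

If all these steps succeed, every recorded pair is correct, and every pair whose means differ by more than $20\kappa$ is recorded. By (2), a score gap above $a$ gives a gap in means above $32\kappa$. ∎

The next lemma shows that each pair needs to be resolved only at the larger of its two tolerances.

**Lemma 8.** *Let $a_i\ge0$ be given for each item. Let $\mathcal R$ be an acyclic relation such that $(i,j)\in\mathcal R$ implies $\theta_i\ge\theta_j$, and $\theta_i-\theta_j>\max\{a_i,a_j\}$ implies $(i,j)\in\mathcal R$. Then we can compute a ranking with $d_i\le a_i$ for all $i$, without further comparisons.*

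*Proof.* Among the unranked items, start at one with the smallest tolerance. While the current item $x$ has an unranked $y$ with $(y,x)\in\mathcal R$, move to such a $y$ with the smallest tolerance. The walk ends at some item $j$. Rank $j$ next and repeat.

Let $i$ be any item that is unranked during this walk. Let $x$ be the last item on the walk with $a_x\le a_i$, which exists by the choice of the starting item. If $(i,x)\in\mathcal R$, the walk would have continued to an item of tolerance at most $a_i$. So $(i,x)\notin\mathcal R$, and $\theta_i\le\theta_x+a_i\le\theta_j+a_i$. ∎

*Proof of the upper bound in Theorem 2.* Take $(\eta_h)$ attaining $\Psi$, and note that each $\eta_h\le c_0$. Let $a_1=0$. For $h\ge2$, let $a_h$ be the power of two in $(\eta_h/4,\eta_h/2]$.

For each value $a$ among $a_2,\dots,a_\gamma$, apply Lemma 7 to the groups with $a_h\le a$. Use a longest of these as $C_1$, and use failure probability $\delta/(2\gamma)$.

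Let $\mathcal R$ consist of all recorded pairs and the orders within the lists. If all calls succeed, $\mathcal R$ is acyclic, because the recorded pairs are strict inequalities. Lemma 8 then gives $d_i\le a_h$ on each $G_h$, so $\mathrm{err}\le\epsilon/2$. If $\mathcal R$ has a cycle, output any ranking.

To bound the cost of one call, scan its groups by increasing index and keep only the longest seen so far. The list discarded when group $h$ arrives has length at most $\tilde n_h$. The call therefore costs $O(\ln(n/\delta)\sum_{h\ge2:\,a_h\le a}f_h(a))$. For each $h$, the terms $f_h(a)$ decrease geometrically over the powers of two $a\ge a_h$, and they sum to $O(f_h(\eta_h))$. The total is $O(\Psi\ln(n/\delta))$. This covers the pivot, since $\Psi\ge\gamma-1$. ∎

#### A.3.2 Lower bound

**Choosing reference groups.** Call two positive numbers *alike* if they have the same value of $\lfloor\log_2(\cdot)\rfloor$. Give each $h\ge2$ a *parent* $g\ne h$ by the first applicable rule.

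1. Order each class of groups with alike values of $v$ by decreasing size. If $h$ is not first in its class, take its immediate predecessor.
2. If some $g$ with $2\le g<h$ has $\tilde n_g$ alike to $\tilde n_h$, take the largest such index.
3. Take a longest group among $1,\dots,h-1$.

Define the *load* of $h$ to be $\lambda_h=\max\{\tilde n_h/n_g,\ v_h/v_g\}$, where $g$ is its parent.

Each of the first two rules gives $g$ at most one child, of load at most $2$. The children of $g$ under the third rule have pairwise unalike values $v_h\le v_g$ and pairwise unalike values $\tilde n_h\le n_g$. Pairwise unalike numbers bounded by $x$ sum to at most $3x$. The children of any group therefore have total load at most $2+2+6=10$.

Split the children of each group into at most $41$ numbered bundles, each of which is a single child or has total load at most $\frac12$. To do so, isolate the loads above $\frac14$ and pack the rest greedily. Also color the parent graph properly with three colors. This is possible because each of its subgraphs has no more edges than vertices. Colors and bundle numbers together partition $\{2,\dots,\gamma\}$ into at most $123$ sets.

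Let $\Psi(T)$ be the minimum that defines $\Psi$, restricted to the indices in $T$. Dividing the optimizers for our sets by $123$ gives a feasible point for $\Psi$, and multiplies each cost by at most $123^3$. So one of the sets, $T$, has $\Psi(T)\ge\Psi/123^4$. No member of $T$ is the parent of another member.

Give each $h\in T$ a private subset $R_h$ of its parent group $G_g$. If $h$ is the only child of $g$ in $T$, take all of $G_g$. Otherwise take $\lceil\lambda_hn_g\rceil$ items. These sets fit disjointly, because $\lambda_hn_g\ge1$ implies $\lceil\lambda_hn_g\rceil\le2\lambda_hn_g$. In both cases,
$$|R_h|\ge\tfrac12\lambda_hn_g=\tfrac12\max\{\tilde n_h,\ n_gv_h/v_g\}. \tag{7}$$

Write $\bar d(S)$ for the mean error on a set $S$, and let $X_h=\frac12(\bar d(G_h)+\bar d(R_h))$. Since $p\ge1$, we have $v_hE_h\ge v_h\bar d(G_h)$. By (7), we also have $v_gE_g\ge\frac12\sum_hv_h\bar d(R_h)$, where the sum runs over the children of $g$ in $T$. Hence
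$$\big\|(v_hX_h)_{h\in T}\big\|_q\le2\,\mathrm{err}. \tag{8}$$

**Class of instances.** Suppose first that $q<\infty$. For $\Lambda>0$, the equation $\Lambda(v_h\eta_h/\epsilon)^q=f_h(\eta_h)$ has a unique root $\eta_h$. This root decreases continuously from $\infty$ to $0$ as $\Lambda$ grows. Choose $\Lambda$ so that $\sum_{h\in T}(v_h\eta_h/\epsilon)^q=1$. For $q=\infty$, set $\eta_h=\epsilon/v_h$ and $\Lambda=\sum_{h\in T}f_h(\eta_h)$.

In both cases, $\Lambda=\sum_{h\in T}f_h(\eta_h)\ge\Psi(T)$ and each $\eta_h\le c_0$. Put $\omega_h=f_h(\eta_h)/\Lambda$.

Independently for each $h\in T$, draw scores from Lemma 6 with test list $G_h$ and reference list $R_h$. Use the parameters $s=2$, $p=1$ and $m=\lceil\tilde n_h/2\rceil$, with tolerance $400\eta_h$ and failure probability $1/50$. Give all unused items score $\frac12$. The scores in each parent group are deterministic, so we can list that group in sorted order once and for all. The input to the merger is then fixed.

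**Adding the costs.** If $\mathrm{err}<\epsilon$ and $q<\infty$, then (8) gives $\sum_h\omega_h(X_h/2\eta_h)^q<1$. For $q=\infty$, it gives $X_h<2\eta_h$ for all $h$. In either case, the indices with $X_h\ge400\eta_h$ have total $\omega$-weight at most $1/200$. For $\delta\le1/200$, it follows that
$$\sum_{h\in T}\omega_h\Pr[X_h\ge400\eta_h]\le\frac1{100}.$$

So indices of total weight at least $\frac12$ have $\Pr[X_h\ge400\eta_h]\le1/50$. By Lemma 6, each such group takes part in $\Omega(f_h(\eta_h))$ comparisons in expectation. A comparison involves at most two groups, so the expected total is $\Omega(\Lambda)=\Omega(\Psi)$. This completes the proof of Theorem 2. ∎

### A.4 Sample Complexity Bounds for Overlapping Groups

Greene and Kleitman (1976) prove that, for every finite partial order and every $j\ge1$,
$$\alpha_j=\min_{\mathcal C}\sum_{C\in\mathcal C}\min\{|C|,j\},$$
where $\mathcal C$ ranges over the partitions into chains. With $\alpha_0=0$, it follows that $\alpha_j$ is concave in $j$. If $\Gamma_k=0$, then $P$ is a chain and no comparisons are needed. We assume $\Gamma_k\ge1$.

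#### A.4.1 Upper bound

We claim that some partition into chains $C_1,\dots,C_r$ satisfies $\sum_{t\ge2}\min\{|C_t|,k\}\le2\Gamma_k$.

If $\alpha_k\ge2k$, a Greene–Kleitman partition works, since $\alpha_k\le2(\alpha_k-k)\le2\Gamma_k$.

Otherwise, let $H$ be the size of a longest chain. Partitioning the items by height shows that $\alpha_H=n$. If $H\le k$, then $n-H\le\Gamma_k$ by definition. If $H>k$, concavity and $\alpha_k<2k$ imply that the integer increments of $\alpha$ beyond $k$ are at most $1$. Then $n-H\le\alpha_k-k\le\Gamma_k$. In both cases, take a longest chain as $C_1$ and make every other item a singleton. This proves the claim.

The partition has at most $2\Gamma_k+1$ chains. Find a pivot among their first items. Apply Lemma 7 with $a=\epsilon/2$ and failure probability $\delta/2$, add the orders within the chains, and apply Lemma 8 with all tolerances equal to $\epsilon/2$. The total cost is $O(\Gamma_k\epsilon^{-2}\ln(n/\delta))$. ∎

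#### A.4.2 Lower bound

**Class of instances.** Let $k'=\lfloor1/(4\epsilon)\rfloor$. Concavity of $\alpha_j-j$ gives $\Gamma_{k'}\ge(k'/k)\Gamma_k=\Omega(\Gamma_k)$. Choose $j\le k'$ attaining $\Gamma_{k'}$, and let $F$ be a union of $j$ antichains with $|F|=\alpha_j$.

For each item $x$, let $\lambda(x)\le j$ be the size of a longest chain in $\{y\in F:y\preceq x\}$. This function is order-preserving. Moreover, $\lambda(y)<\lambda(x)$ whenever $y\prec x$ and $x\in F$.

Give each $x\notin F$ the score $\frac12+2\epsilon\lambda(x)$. By these two properties, the scores are consistent with $P$ for any choice of
$$\theta_x\in\big[\tfrac12+2\epsilon(\lambda(x)-1),\ \tfrac12+2\epsilon\lambda(x)\big],\qquad x\in F.$$
For each value that $\lambda$ takes on $F$, choose one item of $F$ with that value as an *anchor*, and put it at the midpoint of its interval. Put the other items of $F$ at the bottom of their intervals. There are at least $\alpha_j-j=\Gamma_{k'}$ such items.

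**The alternative instances.** A correct ranking places each non-anchor $x\in F$ after its anchor. If $\theta_x$ alone is raised by $2\epsilon$, a correct ranking must place $x$ before its anchor. By (3) and data processing, in the original instance $x$ takes part in at least
$$\frac{\mathrm{kl}(1-\delta,\delta)}{2\epsilon^2}=\Omega\big(\epsilon^{-2}\ln(1/\delta)\big)$$
comparisons in expectation. Summing over $x$ counts each comparison at most twice. This completes the proof of Theorem 3. ∎
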